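# Adaptation of a Steiner network at bounded speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ terminals move at speed at most one in $\mathbb R^d$, with $d\ge2$ fixed. A tree must stay attached to them by deforming continuously: its Steiner points move at speed at most $K\ge2$, and its topology changes only through edges of zero length. Its cost is the sum of its edge lengths. We determine, up to a constant power, the best ratio to the Steiner minimum tree that a deterministic online rule can guarantee at all times. It lies between $c\,\Phi^{c}$ and $C\,\Phi^{C}$, where $\Phi=n^{1/K}(1+\log n/\log K)$ and $c,C>0$ depend only on $d$. Thus constant speed forces a polynomial ratio, a polylogarithmic ratio is attainable exactly when $K=\Omega(\log n/\log\log n)$, and a constant ratio is attainable exactly when $K=n^{\Omega(1)}$. The first and last conclusions remain true when the whole motion is known in advance.

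*Keywords:* Steiner tree, network optimisation, moving terminals, Lipschitz stability, online algorithms.

## 1. Introduction

The Euclidean Steiner tree problem asks for a shortest network joining given points, called *terminals*, when extra junctions, called *Steiner points*, may be added (Gilbert and Pollak, 1968). It is NP-hard (Garey et al., 1977), although it can be approximated arbitrarily well in fixed dimension (Arora, 1998). When the terminals are vehicles or sensors and the junctions are physical relays, computing a good tree is only part of the task. The existing network must also be moved into that shape, and this takes time.

Rosenberg, Ye and Anderson (2026) derived a first-order law $\delta s\approx X\,\delta t$ for the response of the Steiner points to a displacement of the terminals, and proposed iterating it to follow large displacements. Their four-terminal example shows where this stops working: the minimum tree jumps to another topology, and the tracked tree stays behind. This suggests a question about all adaptation laws. If junctions may merge and split, but can move only $K$ times as fast as the terminals, how short can the network be kept?

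The closest earlier work is that of Meulemans et al. (2018) on the stability of minimum spanning trees of moving points. They showed that sliding edges maintains a constant ratio when speed is unrestricted, and that the ratio is linear in $n$ when the speed is at most $c/\log n$. Their speed is defined by a metric on spanning trees, whereas ours is the Euclidean speed of each junction. Trade-offs between velocity and quality for a single mobile facility were studied by Bereg et al. (2006). Akitaya et al. (2023) optimise one fixed tree over a linear motion. Chan et al. (2024) maintain near-optimal Steiner trees under insertions and deletions, with no continuity requirement. Edelsbrunner and Strelkova (2012) and Ivanov and Tuzhilin (2015) study how exact minimum trees depend on their terminals. To our knowledge, no sublinear worst-case ratio was previously available for Steiner points of constant speed.

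The main contribution of this paper is an answer, up to a constant power, for every $n$ and every $K\ge2$ in each fixed dimension $d\ge2$. The best ratio $\rho(n,K)$ of a deterministic online rule satisfies

$$
c\max\Big\{n^{c/K},\ \frac{\log n}{\log(K+\log n)}\Big\}\ \le\ \rho(n,K)\ \le\ C\,n^{C/K}\Big(1+\frac{\log n}{\log K}\Big)^{6}.
$$

If the motion is known in advance, the lower bound still holds with $n^{c/K^2}$ in place of $n^{c/K}$.

Several ingredients are borrowed. The inability of a tree to follow a cycle underlies the distortion bounds of Rabinovich and Raz (1998) and Aronov et al. (2008). Its accumulation over scales is familiar from Alon et al. (1995) and Bartal et al. (2022). We also use random hierarchical partitions (Bartal, 1996; Arora, 1998), the edge slides of Meulemans et al. (2018), extractors in the sense of Nisan and Zuckerman (1996), and the classical paradoxical decomposition of the free group.

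Section 2 formulates the problem. Section 3 proves the lower bounds, constructs the adaptation rule and combines them. Section 4 gives examples and discusses the limits of the result, and Section 5 concludes.

## 2. Background and Problem Formulation

Throughout, $d\ge2$, $n\ge3$ and $K\ge2$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

### 2.1 Networks and Steiner minimum trees

A *network* on terminals $t_1,\dots,t_n\in\mathbb R^d$ is a finite tree whose nodes are the terminals and any number of Steiner points, each with a position. Edges are straight. They may cross, overlap or have zero length, and a crossing is not a junction. The length $J$ is the sum of the edge lengths. Its minimum $J^*$ is the length of a Euclidean Steiner minimum tree.

Walking once around a tree gives two standard facts.

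- **P1.** The terminals lie on a closed polygonal tour of length at most $2J^*$.
- **P2.** If $q\ge2$ terminals are pairwise joined by tree paths of length at least $\eta$, then $J\ge q\eta/2$.

### 2.2 The bounded-speed adaptation problem

A *motion* is a family of 1-Lipschitz trajectories $t_i(\tau)$ on a compact time interval starting at $0$. Terminals may meet, but they never all coincide.

A *$K$-adaptation* to a motion divides time into finitely many closed intervals and gives a moving network on each, subject to two conditions.

1. Within an interval the abstract tree is fixed, and each Steiner point has speed at most $K$.
2. At a common endpoint of two intervals, the two networks agree after all edges of zero length are contracted.

The *ratio* of the adaptation is $\sup_\tau J(\tau)/J^*(\tau)$. The initial network may be chosen freely. Deleting Steiner leaves and suppressing Steiner points of degree two increases neither length nor speed, so more than $n-2$ Steiner points are never needed.

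An *online rule* assigns a $K$-adaptation to every motion, so that the network at time $\tau$ depends only on the motion up to $\tau$.

**Problem 1.** Determine $\rho(n,K)$, the infimum over deterministic online rules of their worst ratio over all motions of $n$ terminals.

A star centred at a terminal shows that $\rho(n,K)\le n-1$.

## 3. Main Results

We first record two properties of paths in a moving tree and use them to prove the lower bounds. We then construct the adaptation rule. The trade-off theorem closes the section.

### 3.1 Paths in a moving tree

The *separation* of two terminals is the diameter of the tree path joining them, viewed as a subset of $\mathbb R^d$. It is at least their distance and at most the length of that path. A *pile* is a set of terminals at a common point.

**Lemma 1.** *In a $K$-adaptation, the path between two terminals moves by at most $K\theta$ in Hausdorff distance during a time $\theta$. Hence their separation changes by at most $2K\theta$.*

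*Proof.* While the abstract tree is fixed, every point of the path moves at speed at most $K$. Contracting edges of zero length does not change the path as a set. ∎

**Lemma 2.** *Let $x_1,\dots,x_p$ be the distinct vertices of a closed planar polygon that winds around a point $o$. Suppose that $\|x_i-o\|\ge R$ and $\|x_{i+1}-x_i\|\le R/2$, with indices read cyclically. Let $\Pi_i$ be a pile of at least three terminals at $x_i$.*

*Then, for any planar network, there are an index $i$ and subsets of $\Pi_i$ and $\Pi_{i+1}$, each containing at least a quarter of its pile, such that every terminal of one has separation at least $R/2$ from every terminal of the other.*

*Proof.* By inserting edges of zero length, we may assume that the terminals are leaves and all degrees are at most three. Choose a node $z_i$ such that each branch at $z_i$ contains at most half of $\Pi_i$. This node is not a leaf, and at least two of its branches each contain a quarter or more of $\Pi_i$.

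Suppose that, for every $i$, the tree path from $z_i$ to $z_{i+1}$ lies in the closed disc of radius $R/2$ about $x_i$. This disc contains the side $x_ix_{i+1}$ and avoids $o$. Linear interpolation then deforms the concatenated paths into the polygon without meeting $o$. This is impossible, because a closed walk in a tree is contractible within its own image. So for some $i$ the path leaves its disc.

If $z_i\ne z_{i+1}$, choose at each of these nodes a branch that contains at least a quarter of its own pile and does not contain the other node. If $z_i=z_{i+1}$, choose two different branches, one for each pile. Every path between the selected terminals starts at $x_i$ and contains the path from $z_i$ to $z_{i+1}$. Its diameter therefore exceeds $R/2$. ∎

All lower bounds use planar motions. This suffices because orthogonal projection increases neither lengths nor speeds. If a construction uses fewer than $n$ terminals, the others copy an existing trajectory. If $n$ is too small for a construction, the claimed bound is at most $1$ once $c$ is small enough.

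### 3.2 A lower bound for online rules

The idea is to find neighbouring piles with large separation and make them overlap before the tree can react. Doing so at every scale multiplies the number of layers of network that cover a typical point.

**Theorem 3.** *We have $\rho(n,K)\ge c\,n^{c/K}$.*

*Proof.* Let $m=3^a$ be the least power of three with $m\ge84K$. Let $h$ be the largest integer with $m^2 36^h\le n$.

A *tile of order $j\ge0$* is a square divided into $m\times m$ cells of side $3^j$, with a pile of $36^j$ terminals at the centre of each cell. Different tiles may overlap, but they have no terminal in common. We start with one tile of order $h$. All later squares belong to its repeated subdivision into ninths.

*The motion.* There are rounds $j=h,h-1,\dots,1$, and round $j$ lasts $2\cdot3^j$. In it we treat every tile of order $j$ as follows.

Consider the $m/3$ outermost concentric square rings of cells. Apply Lemma 2 to each ring, using the network at the start of the round and $R=m3^j/6$. This gives two adjacent cells $Q,Q'$ of the ring and a quarter of each of their piles, with mutual separation at least $m3^j/12$.

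Every cell now retains a quarter of its pile. The cell $Q$ retains its selected quarter, the cell $Q'$ retains a quarter disjoint from its selected one, and all other cells choose arbitrarily. Each retained quarter splits equally among the centres of the nine subcells of its cell. This produces nine *regular* tiles of order $j-1$.

If $j-1-a\ge0$, the selected quarter of $Q'$ moves into the central subcell of $Q$ and forms an *extra* tile of order $j-1-a$ there. It has enough terminals, since $m^236^{j-1-a}\le36^j/4$. Unused terminals stay where they are for ever. No terminal travels farther than $2\cdot3^j$.

*Final separations.* Call a terminal *active* if it ends in a tile of order $0$. We claim that any two active terminals end with separation at least $1$. All terminals end at centres of unit cells, so only two terminals ending at the same point need attention.

A terminal never leaves the square of a tile to which it has belonged. Moreover, a terminal placed in a cell of a tile ends in that cell or in one sharing a side with it. This second statement follows by induction on the order. Indeed, the terminal stays put, moves to a subcell of its own cell, or enters an extra tile inside an adjacent cell.

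Take the last tile containing both terminals, and let $j\ge1$ be its order. The two terminals pass to different tiles whose squares overlap. So one enters an extra tile, in the central subcell of some cell $Q$, and the other enters a regular tile.

The second terminal ends in the central subcell of $Q$. Every neighbour of that subcell lies in $Q$, so this terminal came from the quarter retained by $Q$. The two terminals thus had separation at least $m3^j/12$ at the start of round $j$. The remaining time is at most $3^{j+1}$. By Lemma 1, their final separation is at least $3^j(m/12-6K)\ge1$.

*Counting.* Let $9^jg(j)$ be the number of tiles of order $0$ that descend from a tile of order $j$. Then $g(j)=1$ for $0\le j\le a$, and

$$
g(j)=g(j-1)+\frac{g(j-1-a)}{27m}\qquad(j>a).
$$

Put $\beta=1/(54m)$. Since $(1+\beta)^a\le2$, induction gives $g(j)\ge(1+\beta)^{j-a}$.

There are $m^29^hg(h)$ active terminals, so P2 gives $J\ge m^29^hg(h)/2$ at the end. The grid of unit cell centres gives $J^*\le m^29^h$. The ratio is therefore at least $(1+\beta)^h/4\ge c\,n^{c/K}$. ∎

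### 3.3 Lower bounds for a motion known in advance

The preceding motion reacts to the network. The next two do not, so they also defeat randomised rules and rules that can see the future.

**Theorem 4.** *For every $n$ and $K$:*

*(a) there is a motion for which every $K$-adaptation has ratio at least $c\log n/\log(K+\log n)$;*

*(b) there is a motion for which every $K$-adaptation has ratio at least $c\,n^{c/K^2}$.*

*Proof.* **Part a)** Let $m$ be the least even integer with $m\ge\max\{224K,\,64\log n\}$. Let $h\ge1$ be the largest integer with $m^{16h+12}\le n$. Then $h<m$. Put

$$
r_j=(3m^4)^{-j},\qquad \eta=\frac{r_h}{3m^{h+4}},\qquad G=\frac{m^h}{\eta}.
$$

The number $G$ is an integer, and $m^4\le G\le m^{7h+5}$. One terminal rests at distance $2$ from the origin. The other $n-1$ start at the origin, and only these are considered in the construction.

*Spreading maps.* For $s=1,\dots,m^3$, choose maps $f_s$ and $g_s$ from the terminals to $\mathbb Z_m$ and to the grid $\{0,1/G,\dots,(G-1)/G\}^2$, respectively. Call $s$ *good* for a set $S$ if $f_s$ takes every value at least $|S|/(2m)$ times on $S$, and $|g_s(S)|\ge G^2/2$.

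Choose all the maps uniformly and independently, and let $|S|=w\ge2G^2$. A Chernoff bound and a union bound show that a given index is bad with probability at most

$$
me^{-w/(8m)}+2^{G^2-w}\le e^{-w/(16m)}.
$$

The probability of at least $m^2$ bad indices is then at most

$$
\big(m^3e^{-w/(16m)}\big)^{m^2}\le e^{-mw/32}\le n^{-2w}.
$$

There are at most $n^w$ sets of size $w$. We can therefore fix the maps so that every set of size at least $2G^2$ has fewer than $m^2$ bad indices. Any $m$ or fewer such sets then have a common good index.

*The motion.* Identify the plane with $\mathbb C$, and let $\omega=e^{2\pi i/m}$. For $1\le j\le h$, the routine $\mathrm{Run}(j)$ does the following for each $s$ in turn.

1. Shift each terminal $z$ by $r_j\omega^{f_s(z)}$.
2. For $\epsilon=0$ and then $\epsilon=1$: shift each $z$ with $f_s(z)\equiv\epsilon\pmod2$ by $r_j(\omega^{f_s(z)+1}-\omega^{f_s(z)})$, call $\mathrm{Run}(j+1)$, and undo this shift.
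3. Undo step 1.

The routine $\mathrm{Run}(h+1)$ treats each of the at most $m^h$ occupied points $y$, and each $s$, in turn. It shifts every terminal $z$ at $y$ by $\eta g_s(z)$ and then back. The whole motion is $\mathrm{Run}(1)$.

The routine $\mathrm{Run}(h+1)$ takes time at most $3m^{h+3}\eta=r_h/m$. If $\mathrm{Run}(j+1)$ takes at most $r_j/m$, then step 2 takes at most $28r_j/m$, and $\mathrm{Run}(j)$ takes at most $3m^3r_j=r_{j-1}/m$. So these bounds hold for all $j$.

*Accumulating separated piles.* Fix a $K$-adaptation. We claim that, for each $j\le h+1$, some call of $\mathrm{Run}(j)$ starts with $j$ disjoint piles at one point such that:

- each pile has size at least $(n-1)/(8m)^{j-1}$, which is at least $2G^2$;
- terminals in different piles have separation at least $\eta$ throughout the call.

This is clear for $j=1$. Given such a call with $j\le h$, take $s$ good for all $j$ piles. Step 1 spreads the first pile over a regular $m$-gon of radius $r_j$. Lemma 2 gives quarters of its parts with $f_s=\nu$ and $f_s=\nu+1$, for some $\nu$, with mutual separation at least $r_j/2$.

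For $\epsilon\equiv\nu$, step 2 brings these quarters to the same point. Their separation stays at least $r_j/2-56Kr_j/m\ge r_j/4\ge\eta$. From each of the other piles, keep the terminals with $f_s=\nu+1$. This gives the required $j+1$ piles.

In the resulting call of $\mathrm{Run}(h+1)$, consider the moment when the piles are spread by a common good $g_s$. Each occupies at least $G^2/2$ points of a grid of spacing $\eta/G$. Choose one terminal from each pile at each point it occupies. Then P2 gives

$$
J\ge(h+1)G\eta/4=(h+1)m^h/4.
$$

The grid can be spanned with length $G\eta=m^h$. A star from the origin reaches $y$ and all remaining terminals with length at most $m^h+2$. Hence $J^*\le3m^h$, and the ratio is at least $(h+1)/12$. This proves (a).

**Part b)** Let $\ell=\lceil20K\rceil$ and $M=8\ell4^h$, where $h\ge1$ is the largest integer with $M^22^h\le n$. The terminals are the pairs $(x,a)$ with $x\in\{0,\dots,M-1\}^2$ and $a=(a_0,\dots,a_{h-1})\in\{0,1\}^h$. In *state* $v\in\{0,e_1,e_2\}^h$, the terminal $(x,a)$ is at

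$$
x+\sum_{j=0}^{h-1}a_j4^jv_j.
$$

The motion visits all states in reflected Gray-code order, changing $v_{h-1}$ least often. A change of $v_j$ takes time $\sqrt2\cdot4^j$. By induction on $j$, the states with given $v_{>j}$ are all visited within a window of length $12\cdot4^j$. In every state $J^*\le4M^2$. Also, each point of $\Omega=\{4^h,\dots,M-1\}^2$ holds exactly one terminal for each $a$.

Fix a $K$-adaptation. In each state $v$, take a maximal set of terminals with pairwise path lengths at least $1/2$. Assign every terminal to a member of this set at path length less than $1/2$. This gives $q_v$ *clusters*, each located at a single point, and $J\ge q_v/4$ by P2.

*One scale.* Fix $j$, all coordinates of $v$ other than $v_j$, and the digits $a_{>j}$. Let $\Pi(y,b)$ consist of the terminals with these digits and with $a_j=b$ that lie at $y$ when $v_j=0$. When $v_j=u$, the piles $\Pi(y,0)$ and $\Pi(y-4^ju,1)$ meet at $y$.

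For $y\in\Omega$, each of these two piles has $2^j$ members, and a uniformly chosen member determines a distribution on the clusters of that state. Let $D(y,u)$ be the total variation distance between the two distributions. We show that

$$
\text{the average of }D(y,u)\text{ over }y\in\Omega\text{ and }u\in\{0,e_1,e_2\}\text{ is at least }\frac1{192\ell}.\tag{1}
$$

Consider the boundaries of the two squares $y\pm[0,2\ell4^j]^2$, as loops based at $y$ with steps of length $4^j$. For at least half of the points $y\in\Omega$, all their lattice points lie in $\Omega$. A step between $y'$ and $y'-4^je_k$ corresponds to two meetings,

$$
\Pi(y',0)\ \longleftrightarrow\ \Pi(y'-4^je_k,1)\ \longleftrightarrow\ \Pi(y'-4^je_k,0),
$$

with $u=e_k$ and $u=0$. The two loops involve $32\ell$ meetings in total.

Take the network at the start of the window belonging to $v_{>j}$. Remove one point near the centre of each square, off the network and at distance more than $15K4^j$ from both loops. Lift the tree to the universal cover of the punctured plane. Label each terminal of a pile $\Pi(y',b)$ on the loops by a point above $y'$, obtained by lifting the segment from the terminal to $y'$. This segment has length at most $12\cdot4^j$, so it avoids the punctures.

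Suppose that two terminals taking part in a meeting belong to the same cluster. By Lemma 1, their path at the start of the window lies within $13K4^j$ of the meeting point. The path, the two segments and the lattice step therefore lie in a disc without punctures. So the labels agree when the fibres are identified along the step. Thus the label is a function of the cluster, and the label distributions of the two piles differ by at most the corresponding value of $D$.

Identify the fibre over $y$ with the free group generated by the two loops $g_1,g_2$. Let $\mu$ be the label distribution of $\Pi(y,0)$. By the triangle inequality, the sum of the $32\ell$ values of $D$ is at least

$$
\|\mu-\mu g_1\|_{TV}+\|\mu-\mu g_2\|_{TV}.
$$

This quantity is at least $1$. To see this, let $E(g)$ be the set of reduced words ending in the letter $g$. Since $E(g^{-1})g$ is the complement of $E(g)$,

$$
\mu(E(g))+\mu(E(g^{-1}))\ge1-\|\mu-\mu g\|_{TV}.
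$$

Add these inequalities for $g_1$ and $g_2$, and use that the four sets are disjoint.

Now sum over the admissible base points $y$. Each value of $D$ is counted at most $32\ell$ times, which proves (1).

*All scales.* In a given state $v$, choose $Y\in\Omega$ and $A\in\{0,1\}^h$ uniformly and independently. Let $Z$ be the cluster of the terminal at $Y$ with digits $A$. Jensen's inequality and the chain rule for mutual information give

$$
\log\frac{q_v}{|\Omega|}\ \ge\ H(Z\mid Y)\ \ge\ \sum_j I(Z;A_j\mid A_{>j},Y).
$$

By Pinsker's inequality, the $j$th term is at least half the mean of $D^2$ at scale $j$. Averaging over $v$ and using (1), we find a state with $q_v\ge|\Omega|e^{ch/\ell^2}$. Since $|\Omega|\ge M^2/4$, the ratio in this state is at least $ce^{ch/\ell^2}\ge c\,n^{c/K^2}$. ∎

### 3.4 The adaptation rule

The rule keeps a hierarchy of groups of terminals and renews each level at a rate suited to its scale. The main difficulty is to prevent too many groups from covering the same place.

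We begin by normalising the motion. Let $D(\tau)>0$ now denote the diameter of the terminal set. Replace $t_i$ by $(t_i-t_1)/D$, and use $\int4\,d\tau/D$ as the clock. The new terminals have speed at most $1$, lie in the unit ball and always have diameter $1$. A point of the unit ball with speed $K'$ in these coordinates has speed at most $4K'+3$ in the original ones. The transformation is online and preserves ratios. We work in these coordinates, and regard the terminals as resting before time $0$.

Fix an even integer $B\ge8$ and a number $\kappa\ge B$. Put

$$
r_l=B^{-l},\qquad\delta_l=r_l/\kappa,\qquad h=\lceil\log_Bn\rceil+1.
$$

Then $nr_{h-1}\le1$.

**Lemma 5.** *There are partitions $P_{l,k}$ of the terminals, for $0\le l\le h$ and $k\in\mathbb Z$, with the following properties.*

*(i) The partition $P_{l,k}$ depends only on the motion up to time $(k-2)\delta_l$. For $l=0$ it has one class. For $l\ge1$ it refines $P_{l-1,k'}$ whenever $|k'-k/B|<1$.*

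*(ii) At every time $\tau$ with $|\tau-k\delta_l|<\delta_l$, each class of $P_{l,k}$ has diameter at most $Cr_l$. Moreover, each ball of radius $r_l$ centred in the unit ball meets at most*

$$
N=Ch^4e^{ChB/\kappa}
$$

*of these classes.*

*Proof.* For $l\ge1$, let $Q_{l,k}$ be the common refinement of $P_{l-1,\lfloor k/B\rfloor}$ and $P_{l-1,\lceil k/B\rceil}$. Give each class of $Q_{l,k}$ its own translate of the cubic grid of mesh $r_l$. Cut the class according to the cells that its terminals occupy at the *sampling time* $\sigma_{l,k}=(k-2)\delta_l$. The result is $P_{l,k}$.

The refinement property and the diameter bound are immediate. It remains to choose the translates, which we do by induction on $l$.

*Probes.* A *probe* is a triple $(x,\tau,L)$, where $x\in(r_h/\sqrt d)\mathbb Z^d$, $\|x\|\le2$, $\tau\in\delta_h\mathbb Z$ and $1\le L\le h$. For $l\le L$, define:

- $k_l=\lfloor\tau/\delta_l\rfloor$;
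- $R_l$, the common refinement of $P_{l,k_l}$ and $P_{l,k_l+1}$;
- $S_l$, the set of terminals within $3r_L+\tau-\sigma_{l,k_l+1}$ of $x$ at time $\sigma_{l,k_l+1}$;
- $U_l$, the ball of radius $3r_L+3\delta_l$ about $x$.

We have $k_{l-1}=\lfloor k_l/B\rfloor$ and $\sigma_{l-1,k_{l-1}+1}\le\sigma_{l,k_l}$. The speed bound therefore gives $S_l\subseteq S_{l-1}$. It also shows that $S_L$ contains every terminal within $3r_L$ of $x$ at time $\tau$, and that $S_l$ lies in $U_l$ at both sampling times $\sigma_{l,k_l}$ and $\sigma_{l,k_l+1}$.

For $k\in\{k_l,k_l+1\}$, the partition $Q_{l,k}$ equals $R_{l-1}$ unless $B\mid k$. In that case it equals $P_{l-1,k_{l-1}}$ or $P_{l-1,k_{l-1}+1}$. At most one of the two indices is divisible by $B$. Thus $R_l$ is obtained by cutting each class of $R_{l-1}$ with two grids. Since $U_l$ has diameter less than $7r_l$, at most $A=64^d$ of the pieces of any one class meet $S_l$.

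*The invariant.* Let $\lambda=C_1h\ge1$, with $C_1$ chosen below, and put

$$
q_l=\min\{1,\ 6dB(B^{l-L}+1/\kappa)\}.
$$

Starting from $N_0=W_0=1$, define

$$
W_l=W_{l-1}+A(q_lW_{l-1}+\lambda),\qquad N_l=N_{l-1}+2A(q_lN_{l-1}+\lambda W_{l-1}).\tag{2}
$$

We maintain the following for every probe with $L\ge l$: at most $N_l$ classes of $R_l$ meet $S_l$, and at most $W_l$ of these lie in any one class of $P_{l,k_l}$ or $P_{l,k_l+1}$. This holds for $l=0$.

*Choosing the translates.* Fix $(l,k)$, and consider a probe with $L\ge l$ and $k\in\{k_l,k_l+1\}$. Let $\mathcal Z$ be the set of classes of $R_{l-1}$ that meet $S_{l-1}$. Call $Z\in\mathcal Z$ *hit* if $U_l$ meets more than one cell of the grid assigned to the class of $Q_{l,k}$ containing $Z$. We require, for every such probe:

- **(H1)** At most $q_lN_{l-1}+\lambda W_{l-1}$ members of $\mathcal Z$ are hit.
- **(H2)** If $B\nmid k$, then at most $q_lW_{l-1}+\lambda$ members of $\mathcal Z$ are hit within each class of $P_{l-1,k_{l-1}}$ or $P_{l-1,k_{l-1}+1}$.

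These requirements depend only on the motion up to $\sigma_{l,k}$. They follow from the invariant when $q_l=1$.

When $q_l<1$, independent uniform translates hit each member of $\mathcal Z$ with probability at most

$$
d\operatorname{diam}(U_l)/r_l=q_l/B.
$$

In (H1), each independent translate affects at most $W_{l-1}$ members. In (H2), each affects at most one. A sum of independent $[0,1]$-valued variables with mean at most $\mu$ exceeds $B\mu+\lambda$ with probability at most $(e/B)^\lambda\le B^{-\lambda/2}$, by the Chernoff bound. Each requirement therefore fails with at most this probability.

For fixed $(l,k)$ there are at most $CB^{dh}$ values of $x$, at most $2B^h$ values of $\tau$, and at most $h$ values of $L$. Each probe gives at most $2n+1\le3B^h$ requirements. For $C_1$ large enough, the union bound yields translates satisfying all of them. We fix one such choice as a function of the motion up to $\sigma_{l,k}$. This proves (i).

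*Verifying the invariant.* A member of $\mathcal Z$ hit for neither index contributes at most one class of $R_l$ meeting $S_l$. Every other member contributes at most $A$. So (H1) gives the bound $N_l$.

Next let $X$ be a class of $P_{l,k}$, where $k\in\{k_l,k_l+1\}$. If $B\nmid k$, then $X$ lies in one class of $R_{l-1}$, and the count inside $X$ is at most $A\le W_l$.

If $B\mid k$, then $X$ lies in one class $\widehat X$ of $P_{l-1,k/B}$, and the other index $k'$ is not divisible by $B$. The count inside $X$ is at most the number of classes of $P_{l,k'}$ inside $\widehat X$ that meet $S_l$. By (H2) for $k'$, this is at most $W_l$.

Finally, $\sum_{l\le L}q_l\le C+6dhB/\kappa$. Hence (2) gives first $W_l\le Ch^2e^{ChB/\kappa}$ and then $N_l\le Ch^4e^{ChB/\kappa}$. To obtain (ii) for $l\ge1$, take $L=l$, round the time down to $\delta_h\mathbb Z$, and round the centre of the ball to the probe lattice. Every terminal in the ball belongs to $S_L$. ∎

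We also need to pass from one spanning tree to another. The serial method below uses the edge slides of Meulemans et al. (2018).

**Lemma 6.** *Let $V$ be a set of $p$ terminals whose diameter is at most $\Delta$ during a window of length $\theta$. Let $T$ and $T'$ be spanning trees of $V$. Within the window, $T$ can be deformed online into $T'$ inside the convex hull of $V$, in either of two ways:*

- ***in parallel**, with speed at most $1+2\Delta/\theta$ and length at most $J(T)+J(T')+p\Delta$;*
- ***serially**, with speed at most $1+p^2\Delta/\theta$ and length at most $J(T)+J(T')+\Delta$.*

*Here $J(T)$ and $J(T')$ are evaluated at the current positions.*

*Proof.* For the parallel method, join each $u\in V$ to its own Steiner copy, and put the edges of $T$ between the copies. Fix $u_0\in V$. Place the copy of $u$ at $(1-\alpha)u+\alpha u_0$, and increase $\alpha$ from $0$ to $1$ during the first half of the window. The network becomes a star. In the second half, reverse the process using $T'$.

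For the serial method, transform $T$ into $T'$ by fewer than $p$ exchanges. Each inserts an edge $e$ of $T'$ and deletes an edge $f\notin T'$ from the resulting cycle. To perform an exchange, slide the two ends of $f$ along that cycle to the ends of $e$, one edge at a time. A sliding end is a Steiner point subdividing the edge it is crossing.

There are at most $p^2$ slides, each allotted time $\theta/p^2$. Apart from the one moving edge, the network consists of edges of $T\cup T'$, one of which may be subdivided. ∎

**Theorem 7.** *We have*

$$
\rho(n,K)\le C\,n^{C/K}\Big(1+\frac{\log n}{\log K}\Big)^6.
$$

*Proof.* *The schedule.* For $1\le l\le h$, level $l$ changes from $P_{l,k}$ to $P_{l,k+1}$ during the window

$$
\Big[(k+\tfrac12)\delta_l,\ (k+\tfrac12)\delta_l+\tfrac{\delta_l}{4B}\Big].
$$

Both partitions are said to be *in use* during this window. Level $0$ always has one class. We add a level $h+1$ that always consists of singletons.

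The partition $P_{l,k}$ is in use only when $|\tau-k\delta_l|\le\frac{17}{32}\delta_l$. Since $\frac{17}{32}(1+1/B)<1$, Lemma 5(i) shows that every partition in use refines those in use at the preceding level.

Windows of consecutive levels are disjoint. Indeed, a window of level $l$ starts at an integer multiple of $\delta_{l+1}$, and a window of level $l+1$ starts at a half-integer multiple. Both last at most $\delta_{l+1}/4$.

*The network.* The *leader* of a class is its lowest-numbered terminal. For $0\le l\le h$, *layer $l$* contains one tree for each class of level $l$. This tree spans the leaders of its subclasses at level $l+1$. Together the layers form a spanning tree of all terminals. Initially, every tree in every layer is a minimum spanning tree.

During a window of level $l$ we renew layers $l-1$ and $l$. For each class $F$ of level $l-1$, let $V_F$ be the set of leaders of the level-$(l+1)$ classes inside $F$. The two old layers restrict to a spanning tree of $V_F$. So do the two new layers, which we build from minimum spanning trees at the start of the window.

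We deform the first tree into the second by Lemma 6, for all $F$ at once. Simultaneous windows affect different layers, and each deformation replaces a subtree by a tree joining the same terminals. The whole network therefore remains a tree.

*Length of a layer.* Fix a time and a tour of length $\Lambda\le2J^*$, as in P1. We have $\Lambda\ge2$. For $l\le h$, cut the tour into at most $2\Lambda/r_l$ arcs of length at most $r_l$. By Lemma 5(ii), each arc meets at most $N$ classes of any level-$l$ partition in use. Such a partition therefore has at most $2N\Lambda/r_l$ classes.

Any subset of one of these classes can be spanned with length at most $Cr_l$ times the number of arcs that meet the class. To do so, connect its points in order along each arc, and join different arcs by edges within the class. Current minimum spanning trees for layer $l$ thus have total length at most $CN\Lambda$.

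For $l<h$, the trees actually used were minimal at most $2\delta_{l+1}$ earlier. They have at most $2N\Lambda/r_{l+1}$ edges in total. Their excess over current minimum spanning trees is at most $8\delta_{l+1}$ per edge, and hence at most $CN\Lambda$ overall. For $l=h$, the excess is at most $8n\delta_h\le1$. Each old or new layer therefore has length at most $CNJ^*$.

*Cost of a deformation.* In a window of level $l$, we apply Lemma 6 with $\Delta=Cr_{l-1}$ and $\Delta/\theta\le CB^2\kappa$.

The parallel method has speed at most $CB^2\kappa$. For $l<h$, its extra length, summed over $F$, is at most

$$
Cr_{l-1}\,N\Lambda/r_{l+1}\le CB^2NJ^*.
$$

For $l=h$, the extra length is at most $Cnr_{h-1}\le CJ^*$.

For $l<h$, we can cover $F$ by $CB^{2d}$ balls of radius $r_{l+1}$ centred at terminals. Thus $|V_F|\le CNB^{2d}$. The serial method then has speed at most $C\kappa N^2B^{4d+2}$. Its extra length is at most $Cr_{l-1}$ for each class $F$, and hence at most $CNJ^*$ in total.

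*Choice of parameters.* Let $\gamma=4d+13$, and let $C_0$ be a large constant.

Suppose first that $K^{1/\gamma}\ge C_0+\log n$. Let $B$ be the largest even integer not exceeding $K^{1/\gamma}$, and put $\kappa=B^2$. Then $h\le B$, so $N\le Ch^4\le CB^4$. Use the serial method at levels $l<h$ and the parallel method at level $h$. In the original coordinates the speed is at most $CB^{\gamma-1}\le K$. The ratio is at most

$$
ChN\le C\Big(1+\frac{\log n}{\log K}\Big)^5.\tag{3}
$$

Otherwise $\log K\le C\log(C_0+\log n)$. Take $B=8$ and $\kappa=cK$, and use the parallel method everywhere. For small enough $c$, the speed is at most $K$. This choice is admissible once $K$ exceeds a constant $K_0$, and it gives ratio at most

$$
C(\log n)^5n^{C/K}\le C\,n^{C/K}\Big(1+\frac{\log n}{\log K}\Big)^6.
$$

For $K\le K_0$, a star has ratio at most $n\le n^{K_0/K}$. ∎

### 3.5 The trade-off between speed and length

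**Theorem 8 (Trade-off theorem).** *For every $d\ge2$ there are $c,C>0$ such that, for all $n\ge3$ and $K\ge2$,*

$$
c\,\Phi^c\le\rho(n,K)\le C\,\Phi^C,\qquad\Phi=n^{1/K}\Big(1+\frac{\log n}{\log K}\Big).
$$

*In particular, as $n\to\infty$:*

1. *for fixed $K$, the ratio lies between $n^{c/K-o(1)}$ and $n^{C/K+o(1)}$;*
2. *the ratio is $(\log n)^{O(1)}$ if and only if $K=\Omega(\log n/\log\log n)$;*
3. *the ratio is $O(1)$ if and only if $K=n^{\Omega(1)}$.*

The two factors of $\Phi$ have different causes. The first comes from overlaps that occupy a fraction of order $1/K$ of the space at each scale and multiply across scales. The second comes from overlaps stacked at a single place, one for each group of about $\log K$ scales.

By Theorem 4, advance knowledge of the motion cannot make the ratio subpolynomial at fixed speed. Nor can it make the ratio bounded at subpolynomial speed.

*Proof.* The upper bound is Theorem 7. Theorem 4(a), together with $\rho\ge1$, gives

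$$
\rho\ge c\,(1+\log n/\log K)^{1/2}.
$$

Indeed, if $K\ge\log n$, then $\log(K+\log n)\le2\log K$. If $K<\log n$, then $\log n/\log(K+\log n)\ge c\sqrt{\log n}$. Taking the geometric mean with Theorem 3 gives the lower bound. The three consequences follow from the formula for $\Phi$. ∎

## 4. Examples

The following exact examples show what is lost by keeping the topology, and what is lost by changing it continuously.

### 4.1 Example 1: A fixed topology

Fix any abstract tree on the terminals. Choose $\lfloor n/2\rfloor$ disjoint pairs of terminals so that their paths have the fewest edges in total. These paths are edge-disjoint, since two paths sharing an edge could be re-paired to use fewer edges.

Now move one terminal of each pair to $0$ and the other to $e_1$. Send any unpaired terminal to $0$. Then $J^*=1$, whereas $J\ge\lfloor n/2\rfloor$ wherever the Steiner points are placed.

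So any law that keeps the topology has linear worst-case ratio, even if it finds the best Steiner point positions exactly. By Theorem 7, allowing junctions to merge and split reduces the ratio to $O(n^\varepsilon)$, for any fixed $\varepsilon>0$, at a speed independent of $n$.

### 4.2 Example 2: A rectangle

Let four terminals be the corners of a rectangle that changes from very wide to very tall. With sides $a\ge b$, we have $J^*=a+\sqrt3\,b$.

A tree on four terminals either has one pairing of the terminals with disjoint paths, or has a node common to all six paths. A fixed pairing has ratio close to $2$ or more at one end of the motion. A change of pairing passes through a common node. At that moment $J\ge2\sqrt{a^2+b^2}$, and

$$
\frac J{J^*}\ge\frac{2\sqrt2}{1+\sqrt3}\approx1.035.
$$

Thus no speed brings the ratio arbitrarily close to $1$.

### 4.3 Limits of the trade-off theorem

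Theorem 8 determines the ratio up to a constant power, and not up to a constant factor. For example, in the range covered by (3), the ratio lies between constant multiples of the first and fifth powers of $1+\log n/\log K$. The constants in the proofs are large, and we make no claim about the time needed to compute the rule.

The lower bounds use that the network is a tree and that overlapping edges are each paid for. They do not cover networks with cycles.

Soft obstacles of bounded weight do not change the answer. If the cost per unit length lies between $1$ and $w$, every ratio changes by a factor of at most $w$. Theorem 8 then holds with constants that also depend on $w$.

## 5. Conclusion and future work

We have determined, up to a constant power, how short a deterministic online rule can keep a continuously deforming Steiner tree when its junctions have bounded speed. Speed of order $\log n/\log\log n$ is necessary and sufficient for a polylogarithmic ratio. A constant ratio requires polynomial speed, and any fixed positive power of $n$ is enough.

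Three questions remain. Is the ratio $\Theta(1+\log n/\log K)$ once $K$ exceeds a suitable power of $\log n$? For motions known in advance, can the exponent $1/K^2$ be raised to $1/K$? How does the trade-off change when every terminal moves with constant velocity?
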